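# THE NECESSITY OF EXPONENTIAL WIDTH, AND HOW 2-HOMOGENEITY CAN FREEZE FEATURES FOREVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient flow on a shallow normalized ReLU network, with logistic loss and mean-field initialization, has been shown to compete with the $\mathcal F_1$ margin $\gamma$ at width roughly $(8/\gamma)^{2d-2}$. This work shows that exponential width is necessary, even when all layers are trained with exact gradients for unlimited time. For every large odd $d$, there is a distribution on the unit ball with $\gamma\ge 1/\mathrm{poly}(d)$ on which the flow fails at every width up to $d^{d/10}$ and every sample size $n\ge\exp(d^{64})$. With high probability it never separates the sample, and its test error is eventually at least $1/2-O(1/d)$. At the smallest such $n$, width $d^{O(d)}$ succeeds. A second result treats fixed odd $d\ge7$ as $\gamma\to0$, with time and sample size fixed powers of $1/\gamma$: the best exponent of $1/\gamma$ in the width lies between $d-2$ and $d+2$.

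## 1 INTRODUCTION

The class $\mathcal F_1$ of Bach (2017) describes what a shallow network can do when it chooses its features. Gradient flow was shown to maximize the $\mathcal F_1$ margin at infinite width under convergence assumptions (Chizat & Bach, 2020), and at exponential width when neurons cannot rotate (Telgarsky, 2022). The paper *The Ubiquity of 2-Homogeneity* (henceforth [U2H]) treats unmodified gradient flow on the normalized architecture

$$h(x;w)=\sum_{j=1}^m a_jb_j\,\sigma\big(\langle v_j/\|v_j\|,x\rangle\big),\qquad w=(a,b,V).\tag{1}$$

Its Theorem 4.1 gives margin and test error guarantees at width $(8/\gamma)^{2d-2}$, up to factors polylogarithmic in the sample size.

That width supplies good features at initialization. Since the neurons are free to move, one may hope that a far narrower network finds the same features given enough time. Earlier negative results leave this hope open.

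- Representational arguments force only polynomial width (Munteanu et al., 2022), and Yehudai & Shamir (2019) freeze the features.
- Hardness results for gradient methods restrict the number of steps, and typically also perturb the gradients (Shamir, 2018; Goel et al., 2020; Diakonikolas et al., 2020).
- Failures lasting for all time are known for unnormalized networks (Vardi et al., 2022; Holzmüller & Steinwart, 2022; Boursier & Flammarion, 2025). They arise from specially chosen, zero-bias or small initializations, and do not exhibit an exponential threshold in the width.
- Wang & Yang (2027) show that exponential width can be needed to *track* a mean-field trajectory. Their narrow networks nevertheless fit the data.

This work makes three contributions.

1. Section 4 gives a width lower bound of $d^{\Omega(d)}$ which holds for all training times, and which is tight up to the constant in the exponent.
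2. Section 3 gives two tools for keeping features in place. The first is a counterpart to nondecreasing margins: when the labels exert almost no pull, a 2-homogeneous head shrinks, and the inner layers can travel only a short distance. The second shows how a tiny perturbation of the objective creates walls which neurons of neither sign can cross.
3. For polynomial training time, the exponent $2d-2$ can be lowered to $d+2$, but not below $d-2$.

### 1.1 MAIN RESULT TEASER

Throughout, the architecture is (1), and the loss, flow and initialization are those of [U2H], recalled in Section 2.

**Theorem 1.1** (Unlimited time). *There is an absolute constant $C$ such that, for all large odd $d$, some distribution $\mathcal D$ with $\|x\|\le1$ and $\mathcal F_1$ margin at least $d^{-C}$ has the following property. For every $m\le d^{d/10}$ and $n\ge\exp(d^{64})$, with probability at least $1-C/d$ over the initialization and $n$ i.i.d. examples, every gradient flow trajectory satisfies both claims below.*

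1. *For all $t\ge0$,*
$$\min_i y_ih(x_i;w(t))\le0\qquad\text{and}\qquad\inf_{c\in\mathbb R}\mathbb E_{\mathcal D}\,\ell\big(c\,y\,h(x;w(t))\big)\ge\ln2-C/d.$$
2. $\displaystyle\liminf_{t\to\infty}\Pr_{\mathcal D}[y\,h(x;w(t))\le0]\ge1/2-C/d.$

**Theorem 1.2** (The exponent). *There are absolute constants $c,C>0$ such that the following hold for distributions with $\|x\|\le 1$.*

1. *For odd $d\ge5$ and $\gamma\le1/(200d^3)$, some distribution of margin at least $\gamma$ has this property. If $m\le(200d^3\gamma)^{-(d-2)}$, then with probability at least $0.9$ the test loss is at least $\ln2$ for all $t\le c\gamma^2\min\{m,\sqrt n\}$.*
2. *Take any distribution of margin at least $\gamma$, any $t\ge3$, and $L=\ln(dnt/\gamma)$. If $m\ge Cd^2L^4(8/\gamma)^{d+2}$, then with probability at least $0.9$ the training loss at time $t$ is at most $CdL^2/(\gamma t)$, and the test loss is at most $CdL^2\gamma^{-1}(t^{-1}+n^{-1/2})$.*

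Apply Theorem 1.2(2) to $\mathcal D$ with $n=\lceil\exp(d^{64})\rceil$ and $t=n^2$. Width $d^{O(d)}$ then separates the sample and gives vanishing test loss, so the width threshold on this problem is $d^{\Theta(d)}$.

Next fix an odd $d\ge7$, take $t=\gamma^{-2}$ and $n=\lceil\gamma^{-10}\rceil$, and let $\gamma\to0$. Width of order $\gamma^{-(d-2)}$ can fail, while width $\widetilde O(\gamma^{-(d+2)})$ succeeds on every distribution.

Theorem 1.1 has some limits. Its sample is exponentially large, although this costs the upper bounds only a factor $\mathrm{poly}(d)$ in width. Its inputs have norm $\Theta(1/d)$. Its zero-one claim is asymptotic; Proposition 4.4 gives one at every time for the population flow. Lastly, $\mathcal D$ is not a parity problem, so the support-only parity question of [U2H] is not settled here.

## 2 PRELIMINARIES

**Setting.** The loss is $\ell(z)=\ln(1+e^{-z})$, and $\mathcal L=\widehat{\mathbb E}\,\ell(yh)$, where $\widehat{\mathbb E}$ is the sample average. Initially all weights are independent, with $a_j,b_j$ uniform on $\{\pm m^{-1/2}\}$ and $v_j$ uniform on the unit sphere. The $\mathcal F_1$ margin is
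$$\sup_\mu\ \inf_{(x,y)\in\operatorname{supp}\mathcal D}\ y\int\sigma(\langle v,x\rangle)\,d\mu(v),$$
where $\mu$ ranges over signed measures on the sphere with total variation at most one.

**Gradient flow.** A trajectory is any solution of the Clarke inclusion $\dot w\in-\partial\mathcal L(w)$. The chain rule gives $\dot{\mathcal L}=-\|\dot w\|^2$ almost everywhere (Davis et al., 2020). Hence the path length up to time $t$ is at most $\sqrt{t\,(\mathcal L(w(0))-\mathcal L(w(t)))}$.

Put $u_j=|a_jb_j|$, $\beta_j=\operatorname{sgn}(a_jb_j)$, $M=\|u\|_1$ and $\Pi_v=I-vv^{\mathsf T}$. Along the flow, $\|v_j\|=1$, $a_j^2=b_j^2=u_j>0$, $\beta_j$ is constant, and

$$\frac{d}{dt}\ln u=-2\nabla_u\mathcal L,\qquad \dot v_j=\frac{u_j\beta_j}{2}\,\Pi_{v_j}\widehat{\mathbb E}\big[(y-\tanh(h/2))\,\sigma'(\langle v_j,x\rangle)\,x\big],\tag{2}$$

with $\sigma'(0)\in[0,1]$. The first identity is Lemma 3.2 of [U2H].

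Let $\mathrm{KL}(\bar u,u)=\sum_j(\bar u_j\ln(\bar u_j/u_j)-\bar u_j+u_j)$. Differentiating this and using convexity of $\mathcal L$ in $u$ gives, for any fixed $\bar u\ge0$,

$$\mathrm{KL}(\bar u,u(t))+2\int_{t_0}^t\big(\mathcal L(u,V)-\mathcal L(\bar u,V)\big)\le\mathrm{KL}(\bar u,u(t_0)).\tag{3}$$

**Splitting the loss.** The labels enter the logistic loss only through a linear term:

$$E:=\mathcal L-\ln2=Q-Y,\qquad Q:=\widehat{\mathbb E}\ln\cosh(h/2),\qquad Y:=\tfrac12\widehat{\mathbb E}[yh].$$

All implied constants are absolute. Except in Lemma 4.1 and Theorem 1.2, $d$ is assumed sufficiently large. Set $q:=e^{-d^2}$.

## 3 ARCHITECTURE-INDEPENDENT ANALYSIS

### 3.1 A SHRINKING HEAD LIMITS THE MOTION OF THE FEATURES

When $Y$ is negligible, the normalized excess loss $\Lambda:=E/M^2$ plays the role usually played by the normalized margin.

**Lemma 3.1.** *Consider gradient flow on a model $h=\langle a\odot b,F(x;V)\rangle$ which obeys the chain rule and has $\|F\|_\infty\le3\kappa$, where $\kappa\le1/10$. Put $M=(\|a\|^2+\|b\|^2)/2$, and let $M_*\ge0$. Suppose that throughout $[t_1,t_2]$,*
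$$M_*\le M\le2,\qquad E>0,\qquad|Y|\le\kappa EM_*/M.$$
*Then $\dot M\le-3E$ on this interval, and*
$$\Big(\int_{t_1}^{t_2}\|\dot V\|\Big)^2\le\ln\frac{\Lambda(t_1)}{\Lambda(t_2)}+2\kappa.$$

The bound does not depend on the length of the interval. Its proof adapts the radial and tangential decomposition of Lyu & Li (2019) and Ji & Telgarsky (2020) to a flow which approaches the origin.

### 3.2 WALLS

Sampling noise eventually dominates a shrinking head, so a second mechanism is needed. Let $\xi$ be uniform in the unit ball of $\mathbb R^d$, and define
$$\chi(s)=\mathbb E[\sigma(s+\xi_1)-\sigma(s+\xi_1/2)].$$
Then $\chi$ is even, and $\chi'(s)=-\Pr[s<\xi_1<2s]$ for $s\ge0$. Thus $\chi$ is a $C^1$ bump supported on $[-1,1]$, with $|\chi|,|\chi'|\le1$ and $\chi'\le-1/d$ on $[1/d,2/d]$.

Given points $p_1,\dots,p_J$ and $\eta>0$, set

$$\eta_l=\eta q^{-l},\quad\omega_l=q^{10+2l},\quad g_l(v)=\eta_l\omega_l\,\chi\big(\langle v,p_l\rangle/\omega_l\big),\quad g=\sum_{l=1}^Jg_l.\tag{4}$$

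Later walls are steeper but lower, and $|g|\le2\eta q^{11}$.

**Lemma 3.2.** *Suppose $J\ge d$, $\|p_l\|\le1$, and any $d$ of the $p_l$ form a matrix with least singular value at least $\sqrt q$. Let an absolutely continuous curve on the sphere satisfy*
$$\dot v=c(t)\,\Pi_v\big(\beta\nabla g(v)+e(t)\big),\qquad c(t)\ge0,\quad\beta\in\{\pm1\},\quad\|e(t)\|\le\eta.$$
*Then no $\langle v(t),p_l\rangle$ takes both a value at least $q$ and a value at most $-q$.*

The walls therefore withstand a force far larger than their height. Pinning by a small rough energy is a familiar idea in mechanics (Abeyaratne et al., 1996).

## 4 SHALLOW ReLU NETWORKS

### 4.1 LABELS WHICH ALMOST NO NEURON CAN SEE

Let $d\ge5$ be odd, $D=d-2$, $0<r\le1$, and $K\ge d$ even. Draw independently:

- $z$ uniform on the unit sphere of $\mathbb R^D$;
- $\zeta$ uniform on $\{\zeta\in\mathbb R^2:\ 1/2\le\|\zeta\|\le1,\ |\cos K\theta|\ge1/2\}$, where $\theta$ is the angle of $\zeta$;
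- $\lambda$ uniform on $[1/d,2/d]$.

Let $\mathcal D_0$ be the law of
$$x=\lambda(z,r\zeta),\qquad y=\operatorname{sgn}\cos K\theta.$$
Split each neuron as $v=(v',v'')\in\mathbb R^D\times\mathbb R^2$, and write $\hat v=v'/\|v'\|$.

**Lemma 4.1.** *The margin of $\mathcal D_0$ is at least $r/(13dK^2)$. Every unit $v$ with $\|v'\|\ge r$ satisfies $\mathbb E_{\mathcal D_0}[y\,\sigma(\langle v,x\rangle)]=0$.*

Alternating sectors in a hidden plane were used by Diakonikolas et al. (2020) to make correlations small. Here the spherical law of $z$ makes them exactly zero, outside a set of neurons of measure $r^{d-2}$.

For Theorem 1.1, fix $r=d^{-50}$ and $K=2d^{C_0+1}$, where $C_0\ge200$ is a large absolute integer chosen below. The walls will form a random hyperplane tessellation, in the spirit of Plan & Vershynin (2014).

**Lemma 4.2.** *For $J=d^{60}$, there are points $p_1,\dots,p_J$ satisfying the hypothesis of Lemma 3.2, with each ball $B(p_l,q)$ inside the support of $x$, and with the following property. Suppose unit vectors $v_1,v_2$ have $\|v_1'\|,\|v_2'\|\ge d^{-1/2}$ and $\|v_1-v_2\|\ge1/d$. Then for some $l$, the numbers $\langle v_1,p_l\rangle$ and $\langle v_2,p_l\rangle$ have opposite signs and magnitudes at least $q$.*

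**The hard distribution.** Set $\eta=q^{10dJ}$ and $\alpha=\eta q^5$. Let $U_{p,\omega}$ be the uniform law on $B(p,\omega)$. Keeping the labeling rule $y=y(x)$, reweight the inputs:

$$\mathcal D=\mathcal D_0+y\nu,\qquad\nu=\sum_l\eta_l\big(U_{p_l,\omega_l}-U_{p_l,\omega_l/2}\big)+\alpha\lambda\,\mathcal D_0.$$

The first term of $\nu$ builds the walls. The second will fix the sign of the limiting predictor.

The density of $x$ under $\mathcal D_0$ is at least one on its support (Appendix B.2), and every ball above has volume at least $q^{d(11+2J)}$. Hence $|d\nu/d\mathcal D_0|\le q$. The label is constant on each ball and $\mathbb E_{\mathcal D_0}[y\lambda]=0$, so $y\nu$ has total mass zero. Thus $\mathcal D$ is a probability distribution with the same support and margin as $\mathcal D_0$.

Let $H$ be the $L^2$ space of $(z,\zeta)$ under $\mathcal D_0$, and put
$$\sigma_v=\sigma(\langle v,(z,r\zeta)\rangle),\qquad h_{u,V}=\sum_ju_j\beta_j\sigma_{v_j},\qquad\varsigma=\mathbb E\lambda^2=\Theta(d^{-2}).$$
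The network outputs $\lambda h_{u,V}$, and $\|\sigma_v-\sigma_{\tilde v}\|_H\le\|v-\tilde v\|$. By Lemma 4.1, every unit $v$ with $\|v'\|\ge r$ satisfies

$$\mathbb E_{\mathcal D}[y\,\sigma(\langle v,x\rangle)]=g(v)+\alpha\varsigma\langle1,\sigma_v\rangle_H.\tag{5}$$

### 4.2 TWO-SIDED ESTIMATES ON THE NORMALIZED LOSS

Lemma 3.1 gives a short path only if $\Lambda$ is known up to a factor close to one. Suppose $d^{C_0}\le m\le d^{d/10}$, and put
$$\rho=\frac{m^{-4/(D-1)}}{64},\qquad\varepsilon=\frac{\ln d}{\min\{d,\ln m\}}.$$
Call $V$, with unit rows, *near* if $\max_j\|v_j-v_j(0)\|\le\rho$.

**Lemma 4.3.** *There are numbers $d^{-12}\le T_+\le T_-\le1$ with $T_-\le(1+O(\varepsilon))T_+$ such that, with probability $1-O(1/d)$, $\|h_{u(0),V(0)}\|_H^2\le1/m$ and the following hold.*

1. *If $V$ is near, then all $\|v_j'\|\ge d^{-1/2}$, and $\|h_{u,V}\|_H\ge d^{-12}\|u\|_2$ for all $u$.*
2. *If $\|V-V(0)\|_F\le\rho$, then $\|h_{u,V}\|_H^2\ge(1-O(1/d))\,T_+\|u\|_1^2/m$ for all $u\ge0$.*
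3. *Some $\bar u$ with $\max_j|m\bar u_j-1|\le d^{-40}$ has $\|h_{\bar u,V(0)}\|_H^2\le(1+O(1/d))\,T_-/m$.*
4. *Some $\tilde u\ge0$ with $\|\tilde u\|_\infty=O(\sqrt d/m)$ has $\|h_{\tilde u,V(0)}-1\|_H\le1/d$.*

A slight reweighting thus cancels the low-degree harmonics of the initial network, and no reweighting does appreciably better. This division by degree follows the analysis of random features by Ghorbani et al. (2021).

### 4.3 PROOF OF THEOREM 1.1

**Narrow networks.** Suppose $m<d^{C_0}$, and take any network of this width. Under $\mathcal D_0$, condition on $\lambda$, $z$, $\|\zeta\|$ and $\theta\bmod\pi/K$. Then $\theta$ is uniform on $2K$ equally spaced points with alternating labels.

Between at most $2m$ breakpoints, $h$ is a constant plus a sinusoid in $\theta$. So the circle splits into $O(m)$ arcs on which $h$ is monotone. On each arc, all but at most two points can be matched in adjacent pairs whose positive and negative members have outputs $h_+\le h_-$. Such a pair contains an error, and $\ell(h_+)+\ell(-h_-)\ge2\ln2$.

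Since $m/K\le1/d$, every such network has error at least $1/2-O(1/d)$ and loss at least $\ln2-O(1/d)$ under $\mathcal D_0$, and hence under $\mathcal D$. These networks have VC dimension $\mathrm{poly}(d)$ (Bartlett et al., 2019). So with probability at least $1-1/d$, none separates the sample.

**Wide networks.** Now let $d^{C_0}\le m\le d^{d/10}$, and assume the event of Lemma 4.3. Standard VC and covering bounds give uniform deviations $\mathrm{poly}(d)/\sqrt n$ for the function classes below. Almost surely no hyperplane contains more than $d$ sample points, so the choices of $\sigma'(0)$ contribute $O(d/n)$. Since $\ln(1/\eta)=10d^{63}$, with probability at least $1-1/d$ all unit $v,\tilde v$ satisfy

$$\big\|(\widehat{\mathbb E}-\mathbb E_{\mathcal D})[y\,\sigma'(\langle v,x\rangle)x]\big\|\le\eta q^{11},\qquad\big|(\widehat{\mathbb E}-\mathbb E_{\mathcal D})[\sigma(\langle v,x\rangle)\sigma(\langle\tilde v,x\rangle)]\big|\le\eta q^{11}.\tag{6}$$

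Take any near $V$ and any $u\ge0$ with $M\le2$. Then $|h|\le3M/d$, and Lemma 4.3(1) gives $M\le d^{12}\sqrt m\,\|h_{u,V}\|_H$. Combining these with (5) and (6),

$$Q=(1\pm O(d^{-2}))\frac\varsigma8\|h_{u,V}\|_H^2\ge qM^2,\qquad\Big|Y-\frac{\alpha\varsigma}2\langle1,h_{u,V}\rangle_H\Big|\le2\eta q^{11}M,\qquad|Y|\le\alpha M.\tag{7}$$

The same estimates hold with $\mathbb E_{\mathcal D}$ in place of $\widehat{\mathbb E}$.

Set $M_*=\eta q^2$. If $M\ge M_*$, then (7) gives $|Y|\le q^2QM_*/M$. Thus $E=(1\pm q^2)Q$, and Lemma 3.1 applies with $\kappa=1/d$.

Let $t_2$ be the first time at which $M=M_*$ or $\|V-V(0)\|_F=\rho/2$. Until then $\dot M\le-3E\le-qM_*^2$. So $M\le1$ on $[0,t_2]$, and $t_2$ is finite.

**Step 1: the low degrees cancel.** Let $t_1=md^{-30}$. Since $E(0)\le1/m$, the path length up to $\min\{t_1,t_2\}$ is at most $d^{-15}$. Hence $t_1<t_2$ and $M(t_1)\ge1-O(d^{-15})$.

The vector $\bar u$ of Lemma 4.3(3) has $\mathrm{KL}(\bar u,u(0))\le d^{-80}$. On $[0,t_1]$, the function $h_{\bar u,V}$ moves by at most $\|\bar u\|_2d^{-15}\le2d^{-15}/\sqrt m$ in $H$. By (3), (7) and monotonicity of $E$,
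$$\Lambda(t_1)\le(1+O(1/d))\,\varsigma T_-/(8m).$$

**Step 2: the head shrinks.** Lemma 4.3(2) gives
$$\Lambda(t_2)\ge(1-O(1/d))\,\varsigma T_+/(8m).$$
Lemma 3.1 therefore yields $\|V(t_2)-V(0)\|_F=O(\sqrt\varepsilon)$.

If $m\le e^d$, then $\rho\ge e^{-6}/64$ and $\varepsilon\le1/C_0$. If $m>e^d$, then $\rho^2\ge d^{-0.9}$ and $\varepsilon=(\ln d)/d$. For a large absolute $C_0$, the distance is below $\rho/2$ in both cases. Hence $M(t_2)=M_*$.

**Step 3: the walls hold.** Let $t_3$ be the first time after $t_2$ at which $M=1$ or some $\|v_j-v_j(t_2)\|=1/d$. On $[t_2,t_3]$ the matrix $V$ is near, and
$$qM^2-\alpha M\le E\le E(t_2)\le M_*^2.$$
Thus $M\le M_*/q=\eta q$. By (2), (6) and the tangential derivative of (5),
$$\dot v_j=\frac{u_j}2\,\Pi_{v_j}\big(\beta_j\nabla g(v_j)+e_j\big),\qquad\|e_j\|\le M+\alpha+\eta q^{11}\le\eta.$$
Lemmas 3.2 and 4.2 forbid $\|v_j-v_j(t_2)\|=1/d$. So $t_3=\infty$, and $V$ is near at all times.

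**Step 4: the first claim.** By (7),
$$\widehat{\mathbb E}|h|\ge\widehat{\mathbb E}h^2/M\ge8qM>2\alpha M\ge\widehat{\mathbb E}[yh],$$
so some training point is misclassified.

For $\bar h=h/M$, the population form of (7) gives $\mathbb E\ln\cosh(\bar h/2)\ge q$ and $|\mathbb E[y\bar h]|\le2\alpha$. Hence $\mathbb E\ell(cy\bar h)-\ln2\ge-\alpha$ for $|c|\le1$. For $|c|\ge1$, convexity gives the lower bound $|c|(q-\alpha)>0$.

**Step 5: the second claim.** Estimate (7) also gives
$$\frac{8E}\varsigma=\|h_{u,V}-2\alpha\|_H^2-4\alpha^2\pm O(1/d)\big(\|h_{u,V}\|_H^2+\alpha^2\big).\tag{8}$$
By Steps 2 and 3, $\sum_j\|v_j-v_j(0)\|\le\sqrt m+m/d$. Lemma 4.3(4) then gives $\|h_{\tilde u,V}-1\|_H=O(d^{-1/2})$ at all times.

Apply (3) with comparator $2\alpha\tilde u$, divide by $t$, and let $t\to\infty$. Since $E$ is nonincreasing, $\lim 8E/\varsigma\le-4\alpha^2+O(\alpha^2/d)$. By (8), eventually $\|h_{u,V}-2\alpha\|_H^2=O(\alpha^2/d)$. The network is then positive with probability $1-O(1/d)$, while $\Pr_{\mathcal D}[y=-1]\ge1/2-q$. $\square$

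Without sampling noise the walls are unnecessary, and early stopping at a fixed time does not help either.

**Proposition 4.4.** *Run gradient flow on the population loss of $\mathcal D_0$, with $r$ and $K$ as above. For every $m\le d^{d/10}$ and every $t\ge0$, the test error, averaged over the initialization, is at least $1/2-O(1/d)$.*

*Proof.* Narrow networks were handled above. For wide ones, $Y=0$ whenever $V$ is near. Steps 1 and 2 with $M_*=0$ show that $t_2$ cannot be finite. On the event of Lemma 4.3, the trajectory is therefore the gradient flow of $Q$.

This flow is unique, since the bounded density of $x$ makes $\nabla Q$ locally Lipschitz. Also, $Q$ is even in $a$. If both $(a,b,V)$ and $(-a,b,V)$ lie in the event, their trajectories compute opposite functions, whose errors sum to at least one. The two initializations have the same law. $\square$

## A DEFERRED PROOFS FROM SECTION 3

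*Proof of Lemma 3.1.* By 2-homogeneity, $\dot M=2Y-\widehat{\mathbb E}[h\tanh(h/2)]$. Since $|h|\le3\kappa M$,
$$h\tanh(h/2)\ge\frac{h^2}2\Big(1-\frac{h^2}{12}\Big)\ge4(1-\kappa^2M^2)\ln\cosh(h/2).$$
Substituting $Q=E+Y$ gives
$$-\dot M\ge4(1-\kappa^2M^2)E-2|Y|\ge4(1-\vartheta)E,\qquad\vartheta:=\kappa^2M^2+\frac{\kappa M_*}{2M}\le\frac14.$$
In particular $\dot M\le-3E$, and $\int_{t_1}^{t_2}E\le2/3$.

The radial component of $(\dot a,\dot b)$ has squared norm $\dot M^2/(2M)$, so $-\dot E\ge\|\dot V\|^2+\dot M^2/(2M)$. Therefore
$$\frac d{dt}\ln\Lambda\le-\frac{\|\dot V\|^2}E+\frac{|\dot M|}M\Big(2-\frac{|\dot M|}{2E}\Big)\le-\frac{\|\dot V\|^2}E+2\vartheta\frac{|\dot M|}M.$$
As $M$ decreases within $[M_*,2]$, the last term integrates to at most $4\kappa^2+\kappa\le2\kappa$. The claim follows from $(\int\|\dot V\|)^2\le(\int E)(\int\|\dot V\|^2/E)$. $\square$

*Proof of Lemma 3.2.* Suppose the claim fails for $l$. Then $\langle v,p_l\rangle/\omega_l$ traverses both $[1/d,2/d]$ and $[-2/d,-1/d]$ in the same direction. During one of these traversals it stays inside the interval while $\beta g_l$ falls by at least $\eta_l\omega_l/d^2$.

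Put $G=\sum_{i\ge l}g_i$. The walls with $i>l$ have total height at most $2q\eta_l\omega_l$. So $\beta G$ is strictly smaller at the end of this traversal than at its start.

At any time during the traversal, let $I=\{i\ge l:|\langle v,p_i\rangle|<\omega_i\}$, which contains $l$. We have $|I|<d$, since otherwise some $d$ of the points would have least singular value at most $\sqrt d\,\omega_1<\sqrt q$. Also $\|\Pi_vp_i-p_i\|\le\omega_1$ for $i\in I$.

Now $\Pi_v\nabla G=\sum_{i\in I}c_i\Pi_vp_i$ with $|c_l|\ge\eta_l/d$, so
$$\|\Pi_v\nabla G\|\ge(\sqrt q-\sqrt d\,\omega_1)\,\eta_l/d>2q\eta_l.$$
The remaining forces have norm at most $\eta+\sum_{i<l}\eta_i\le2q\eta_l$. Hence $\frac d{dt}\beta G\ge0$ throughout the traversal, a contradiction. $\square$

## B DEFERRED PROOFS FROM SECTION 4

### B.1 Proof of Lemma 4.1

For even $K$,
$$\frac1{2\pi}\int_0^{2\pi}\sigma(\cos(\theta-\varphi))\cos K\varphi\,d\varphi=\pm\frac{\cos K\theta}{\pi(K^2-1)}.$$
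Place the measure $\pm\cos(K\varphi)\,d\varphi/2\pi$ on the neurons $(0,\cos\varphi,\sin\varphi)$. Its margin is at least $r/(4\pi dK^2)$.

The density of $z_1$ is proportional to $(1-s^2)^{(D-3)/2}$ on $[-1,1]$, which is a polynomial because $D$ is odd. This density is the second derivative of $\Psi(s)=\mathbb E\sigma(s+z_1)$. So $\Psi$ is a polynomial of degree $D-1$ on $[-1,1]$.

If $\|v'\|\ge r$, then for fixed $\lambda$ and $\|\zeta\|$,
$$\mathbb E_z\sigma(\langle v,x\rangle)=\lambda\|v'\|\,\Psi\big(r\langle v'',\zeta\rangle/\|v'\|\big)$$
is a trigonometric polynomial in $\theta$ of degree less than $K$. Rotation by $\pi/K$ preserves the law of $\theta$ and flips $y$. Hence $\mathbb E[ye^{ij\theta}]=0$ for $|j|<K$, and the correlation vanishes. $\square$

### B.2 Proof of Lemma 4.2

Draw the $p_l$ independently from the marginal of $\mathcal D_0$. On its support, this marginal has density
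$$\frac{d}{|S^{D-1}|\lambda^{D-1}}\cdot\frac2{\pi\lambda^2r^2}\in[1,d^{O(d)}].$$
A point therefore lies within $q$ of the boundary of the support with probability at most $d^{O(d)}q$. It lies within $\sqrt{dq}$ of a given hyperplane with probability at most $d^{O(d)}\sqrt q$.

The least singular value of a $d\times d$ matrix is at least $d^{-1/2}$ times the least distance from a column to the span of the others. A union bound over $dJ^d=d^{O(d)}$ choices proves the first two assertions with probability $1-o(1)$.

For the last assertion, put $c_i=v_i''/\|v_i'\|$. The vector $v_i$ is the projection of $(\hat v_i,c_i)$ onto the unit ball, so
$$\|\hat v_1-\hat v_2\|+\|c_1-c_2\|\ge1/d.$$
Given $\zeta$, neuron $i$ is active on the cap $\{z:\langle\hat v_i,z\rangle>-r\langle c_i,\zeta\rangle\}$, whose threshold has magnitude at most $d^{-49}$. The symmetric difference of the two caps has measure at least each of the following:

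- The difference of their measures, which is at least $r|\langle c_1-c_2,\zeta\rangle|$.
- The distance between their first moments. These are multiples of $\hat v_1$ and $\hat v_2$ with coefficients at least $1/d$, so the distance is at least $\|\hat v_1-\hat v_2\|/d$.

Since $\mathbb E|\langle c,\zeta\rangle|\ge\|c\|/8$, the signs disagree with probability $\Omega(r/d)$. Requiring both magnitudes to be at least $q$ removes probability at most $d^{O(d)}q$.

The resulting sets have VC dimension $O(d)$ and measure $\Omega(d^{-51})$. By the ε-net theorem (Haussler & Welzl, 1987), $O(d^{52}\ln d)$ random points hit all of them with probability $1-o(1)$. $\square$

### B.3 Proof of Lemma 4.3

**Harmonics.** Let $P_k$ be the Gegenbauer polynomial for $S^{D-1}$ with $P_k(1)=1$. The harmonics of degree $k$ in $z$ form a subspace of $H$ of dimension $N_k$. Write $\mathsf P_{\ge k}$ and $\mathsf P_{<k}$ for the projections onto the indicated degrees. The following facts are standard (Atkinson & Han, 2012; Bach, 2017):
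$$N_k=\frac{2k+D-2}{k+D-2}\binom{k+D-2}k,\qquad\sigma(\langle\hat v,z\rangle)=\sum_k\mu_kN_kP_k(\langle\hat v,z\rangle).$$
Here $\mu_0=\Theta(d^{-1/2})$, $\mu_k=0$ for odd $k\ge3$, and $\mu_{k+2}/\mu_k=(1-k)/(k+D+1)$ for even $k$.

Put $A_k=\mu_k^2N_k$ and $T_k=\sum_{l\ge k}A_l$. For even $k$,
$$\frac{A_{k+2}}{A_k}=\frac{(k-1)^2}{(k+1)(k+2)}\cdot\frac{(k+D-1)(k+D-2)}{(k+D+1)^2}\cdot\frac{2k+D+2}{2k+D-2}.$$
This is at least $1/20$, and at least $1-10/k$ when $k>0$. Thus, for even $k\ge2$,
$$A_k=\Omega(k^{-5}/d),\qquad T_{k+2}\ge(1-10/k)T_k.\tag{9}$$
For fixed $\psi\in H$ and uniform $\hat v$, the Funk–Hecke formula gives
$$\mathbb E\big\langle\mathsf P_{\ge k}\sigma(\langle\hat v,\cdot\rangle),\psi\big\rangle_H^2\le\max_{l\ge k}\mu_l^2\,\|\psi\|_H^2\le\frac{T_k}{N_k}\|\psi\|_H^2.\tag{10}$$

**Choice of degrees.** Let $k$ be the largest even integer with $N_k\le md^{-100}$. Let $k_+$ be the smallest even integer with $N_{k_+}\ge md^{100}$. Set $T_-=T_k$ and $T_+=T_{k_+}$. Since $N_{d^2-1}\ge d^{D-2}$, we have $k_+\le d^2$, and (9) gives $T_+\ge d^{-12}$. Also $N_k\ge N_{k+2}/d^2\ge d^{98}$.

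Put $\tau=\ln(1+d/k)$. If $k\ge d$, then $k\tau\ge d\ln2$. Otherwise $\frac12\ln m\le\ln N_{k+2}=O(k\tau)$. In both cases $(\ln d)/\tau=O(\varepsilon k)$.

For $l<2k$ we have $N_{l+1}/N_l\ge1+d/(4k)\ge e^{\tau/4}$. So $k_+-k=O((\ln d)/\tau)=O(\varepsilon k)$, where $C_0$ is taken large enough that this bound is at most $k$. Now (9) gives $T_-\le(1+O(\varepsilon))T_+$.

Below, $v_j$ denotes an initial neuron unless $V$ is specified. Put $s_j=\|v_j'\|$, $\bar s=\mathbb Es_j\ge1/2$, and $\sigma_j^0=s_j\sigma(\langle\hat v_j,\cdot\rangle)$. Then $|\sigma_{v_j}-\sigma_j^0|\le r$, and $s_j$ is independent of $\hat v_j$ with $\Pr[s_j\le s]=s^D$.

The bound on the initial network follows from $\|\sigma_v\|_H^2=O(1/d)$, independence of the signs, and Markov's inequality.

**Part 1.** Put $\delta=\sqrt\rho\ge d^{-1/2}$. The sine of the angle between two random directions in $\mathbb R^D$ is at most $s$ with probability at most $s^{D-1}$. Since $(4\delta)^{D-1}=2^{-(D-1)}m^{-2}$, all $s_j$ and all pairwise sines of the $\hat v_j$ exceed $4\delta$ with probability $1-O(2^{-D})$. For near $V$, these quantities then exceed $3\delta$.

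Let $k_*=2d^4$. Laplace's formula reads $P_{k_*}(s)=\mathbb E(s+i\sqrt{1-s^2}\,X)^{k_*}$, where $X$ is a coordinate of a uniform point on $S^{D-2}$. Split on the event $1-X^2\le1/d$. If $1-s^2\ge1/d$, this gives
$$|P_{k_*}(s)|\le d^{-(D-2)/2}+e^{-d^2}\le\frac1{2m}.$$
For near $V$, the unit vectors $\sqrt{N_{k_*}}P_{k_*}(\langle\hat v_j,\cdot\rangle)$ have Gram entries $P_{k_*}(\langle\hat v_i,\hat v_j\rangle)$. Their Gram matrix is therefore at least $I/2$.

By rotational symmetry, the degree-$k_*$ part of $\sigma_{v_j}$ is a multiple of the $j$th such vector. By (9), the multiple has magnitude at least $d^{-1/2}\sqrt{A_{k_*}}-r=\Omega(d^{-11})$. Projecting $h_{u,V}$ onto degree $k_*$ proves part 1.

**Part 2.** Define
$$\phi_j=\frac{\mathsf P_{\ge k_+}\sigma(\langle\hat v_j,\cdot\rangle)}{T_+s_j},\qquad f=\sum_j\beta_j\phi_j,\qquad W(v)=\langle f,\sigma_v\rangle_H.$$
Then $\langle\phi_j,\sigma_j^0\rangle_H=1$ and $\|\phi_j\|_H^2=1/(T_+s_j^2)$. By (10),
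$$\mathbb E\big[\langle\phi_j,\psi\rangle_H^2\,\big|\,s_j\big]\le\frac{d^{-88}\|\psi\|_H^2}{ms_j^2}.\tag{11}$$
Each of the next three estimates holds with probability $1-O(1/d)$.

*Norm.* We have $\mathbb Es_j^{-2}=D/(D-2)$ and $\mathbb Es_j^{-4}=O(1)$. With (11), $\|f\|_H^2$ has mean $(1+O(1/d))m/T_+$ and variance $O(m/T_+^2)$. So $\|f\|_H^2\le(1+O(1/d))m/T_+$.

*Values.* Put $e_j(V)=1-\beta_jW(v_j)$. At initialization, the $j$th term of $f$ contributes an error of at most $r\|\phi_j\|_H$, and (11) controls the others. Thus $\mathbb Ee_j(V(0))^2=O(d^{-88})$, and $\|e(V(0))\|_2\le d^{-40}\sqrt m$.

*Slope.* Write $\bar x=(z,r\zeta)$. The partial derivatives of $W$ are $\langle f,\psi\rangle_H$ with $\psi=\mathbf 1[\langle v,\bar x\rangle>0]\,\bar x_i$. By the VC covering bound, these $\psi$ have a $d^{-30}$-net in $H$ of size $e^{O(d\ln d)}$.

Condition on the $s_j$, which are all at least $d^{-1/2}$. For each $\psi$ in the net, $\langle f,\psi\rangle_H$ is a sum of independent centered terms bounded by $d^7$, with total variance at most one by (11). Bernstein's inequality bounds all these sums by $d^9$. Hence $W$ has Lipschitz constant at most
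$$\sqrt d\,(d^9+d^{-30}\|f\|_H)\le d^{-20}\sqrt m.$$

If $\|V-V(0)\|_F\le\rho$, these estimates give $\|e(V)\|_2\le2d^{-20}\sqrt m$. By part 1,
$$\|u\|_1=\langle f,h_{u,V}\rangle_H+\langle u,e(V)\rangle\le\big(\|f\|_H+2d^{-8}\sqrt m\big)\|h_{u,V}\|_H,$$
which proves part 2.

**Part 3.** Let $Z_{ij}=\sum_{l<k}N_lP_l(\langle\hat v_i,\hat v_j\rangle)$ and $N=\sum_{l<k}N_l\le d^{-98}m$. For $i\ne j$, we have $|Z_{ij}|\le N$ and $\mathbb E[Z_{ij}^2\mid v_i]=N$. Define
$$c_j=\frac1{(m-1)\bar s}\sum_{i\ne j}\beta_is_iZ_{ij},\qquad\bar u_j=\frac{1-\beta_jc_j}m.$$
Conditionally on $v_j$, Bernstein's inequality gives $\Pr[|c_j|>d^{-40}]\le e^{-\Omega(d^{18})}$. A union bound covers all $j$.

Exchanging sums,
$$h_{\bar u,V(0)}=\frac1m\sum_i\beta_i\Big(\sigma_{v_i}-\frac{s_i}{(m-1)\bar s}\sum_{j\ne i}Z_{ij}\sigma_{v_j}\Big).$$
Given $v_i$, the subtracted average has variance $O(N/m)$. If each $\sigma_{v_j}$ were replaced by $\sigma_j^0$, its conditional mean would be $\mathsf P_{<k}\sigma_i^0$. The error from this replacement has mean square $O(r^2)$ over $v_i$, by Bessel's inequality in the variable $\hat v$, applied at each $(z,\zeta)$.

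The bracket therefore equals $\mathsf P_{\ge k}\sigma_i^0+\Delta_i$, where $\Delta_i$ is independent of the signs and $\mathbb E\|\Delta_i\|_H^2=O(d^{-98})$. With probability $1-O(1/d)$, it follows that $\|m^{-1}\sum_i\beta_i\Delta_i\|_H^2\le d^{-96}/m$.

In $\|m^{-1}\sum_i\beta_i\mathsf P_{\ge k}\sigma_i^0\|_H^2$, the diagonal terms total at most $T_-/m$. The other terms have mean zero and, by (10), variance at most $2T_-^2/(m^2N_k)$. Chebyshev's inequality proves part 3.

**Part 4.** Take $\tilde u_j=2\cdot\mathbf 1[\beta_j=1]/(m\bar s\mu_0)$. Then $h_{\tilde u,V(0)}$ is an average of $m$ i.i.d. elements of norm $O(\sqrt d)$, whose mean is within $O(r\sqrt d)$ of the constant $1$. Chebyshev's inequality finishes the proof. $\square$

### B.4 Proof of Theorem 1.2

**Part 1.** Use $\mathcal D_0$ with $K=d+1$ and $r=13dK^2\gamma\le19d^3\gamma$. Its margin is at least $\gamma$, and $m(2r)^{d-2}\le0.01$. By a union bound, Markov's inequality and a Rademacher bound, with probability at least $0.9$,
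$$\min_j\|v_j'(0)\|\ge2r,\qquad Q(0)=O(1/m),\qquad\sup_{\|v\|=1}\big|(\widehat{\mathbb E}-\mathbb E)[y\,\sigma(\langle v,x\rangle)]\big|=O(n^{-1/2}).$$

While the path length is at most $r$, we have $M\le2$ and all $\|v_j'\|\ge r$. Lemma 4.1 then gives $\mathbb E[yh]=0$. So the test loss is at least $\ln2$, and $|Y|=O(n^{-1/2})$.

During this period the training loss falls by only $O(1/m+n^{-1/2})$. The squared path length is therefore $O(t/m+t/\sqrt n)$, which is below $r^2$ in the stated range of $t$.

**Part 2.** This follows the scheme of [U2H], with a sharper sampling bound.

View a measure of margin at least $7\gamma/8$ as a law on pairs $(v,\beta)$. Replace $v$ by a uniform point of the sphere within distance $\gamma/4$. Such a cap has measure at least $\frac12(\gamma/8)^{d-1}$ (Ball, 1997, Lemma 2.3). The new law has margin at least $5\gamma/8$, and its density $p$ with respect to the initialization is at most $B:=4(8/\gamma)^{d-1}$.

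Put $\bar p_j=p(v_j(0),\beta_j)/m$. By Bernstein's inequality, with probability at least $0.95$, $\|\bar p\|_1\le2$ and the network with outer weights $\bar p$ has $y_ih(x_i)\ge\gamma/2$ for all $i$.

Let $\bar u=4\gamma^{-1}(\ln t)\,\bar p$. As long as
$$\sum_j\|v_j-v_j(0)\|\le\frac{\gamma m}{4B},\tag{12}$$
we have $\mathcal L(\bar u,V)\le1/t$. Within this period and up to time $t$, (3) gives
$$\mathrm{KL}(\bar u,u)+2\int\mathcal L\le R$$
for a deterministic $R=\Theta(dL^2/\gamma)$.

Since $\mathrm{KL}(\bar u,u)\ge M/2-\|\bar u\|_1$, we have $M=O(R)$. By (2) and $|\ell'|\le\ell$, we have $\sum_j\|\dot v_j\|\le M\mathcal L$. The left side of (12) is thus $O(R^2)$, which is strictly below the right side at the stated width. So (12) holds through time $t$.

Monotonicity now gives $\mathcal L(w(t))\le R/t$. Networks with $M=O(R)$ have Rademacher complexity $O(R/\sqrt n)$, and $\ell$ is 1-Lipschitz. This gives the test loss bound, except with a further probability of $0.05$. $\square$
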